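# The Memory Needed for Recursive Robust Attitude Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to word length, how much memory a recursive robust attitude estimator needs. In the Wahba problem, nine numbers summarize any amount of data. We ask what replaces them in two problems of Ahmed, Kerrigan and Jaimoukha: the min-max problem with box uncertainty of size $\gamma\le1$, and the approximation that they solve by semidefinite relaxation. We assume bounded vectors and an eigenvalue gap $\kappa\ge70\gamma$ in the normalized Davenport matrix. We give a randomized recursion that keeps $N$ weighted measurements. On any stream fixed in advance, of any length, its root mean square distance from the batch estimate is $O(\gamma\kappa^{-1}N^{-3/4})$ for the approximate problem and $O(\gamma\kappa^{-1}N^{-2/3})$ for the min-max problem. For small $\gamma$ and $\kappa=1$, we prove worst-case lower bounds of the same orders for all randomized estimators with $N$ bits of state and all continuous deterministic filters with $N$ real states. Deterministic estimators based on $N$ weighted sums, like the classical recursion, do strictly worse: their worst-case errors are at least of order $\gamma N^{-1/2}$ and $\gamma N^{-1/3}$.

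**Index Terms**

Attitude estimation, robustness, min-max techniques, recursive estimation, data streams, lower bounds

## I. Introduction

Attitude sensors deliver vector measurements one after another, and an onboard computer cannot keep them all. This causes no difficulty in the Wahba problem [2], [3], whose cost depends on the data only through a $3\times3$ matrix. Recursive algorithms such as filter QUEST and REQUEST update this matrix and discard the measurements [4], [5]. A constant number of reweighted measurements can serve the same purpose [6].

Ahmed, Kerrigan and Jaimoukha [1] made the Wahba problem robust against infinity-norm bounded errors in the body and reference vectors. They formulated a min-max problem, replaced one of its terms by a bound, and solved the resulting approximate problem by semidefinite relaxation. Both problems use every measurement individually, because the worst perturbation of each one depends on the attitude. We ask how much of the past a recursive estimator must remember to follow these robust estimates. To our knowledge, this question has not been studied.

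General compression methods give a partial answer. A random sample of $N$ measurements gives an attitude error of order $N^{-1/2}$. Sums of absolute values of linear forms in a fixed number of variables have nearly optimal sketches [7]. Applied to each row and column of the attitude matrix, these preserve the approximate cost to about $N^{-1}$, which again guarantees only about $N^{-1/2}$ for its minimizer.

In this paper, the main contribution is to find the optimal exponents, for bounded data whose eigenvalue gap is large compared with the uncertainty. They are $3/4$ for the approximate problem and $2/3$ for the min-max problem. The upper bounds (Theorem 1) contain no logarithms and do not depend on the length of the stream. The lower bounds (Theorem 2) apply, for small uncertainty, to states made of bits or of continuously updated real numbers. We also show that no fixed enlargement of the classical matrix by further weighted sums attains these exponents (Theorem 3). The two problems differ because the term removed in [1] is the only one that couples the two boxes. Without it, the cost splits into functions on two-dimensional spheres.

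The same exponents occur in geometric discrepancy and approximate range counting in dimensions two and three [8], for which streaming summaries [9], [10] and communication lower bounds [11] are known. Those results concern the values of sums, whereas our estimator has to report only a minimizer. Our update combines balanced sampling [12], threshold sampling on streams [13] and isotropic rounding steps [14]. Our lower bounds use nearly orthogonal ridge functions, as in [15], and the antipodal argument of [16].

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\langle A,C\rangle:=\operatorname{tr}(A^TC)$, and $e_l$ is a standard basis vector. We write $x\lesssim y$ or $x=O(y)$ for a bound with an absolute constant, and $x\asymp y$ if also $y\lesssim x$. Vectors written as lists are columns.

## II. Classical Recursive Attitude Estimation

Let $(b_i,r_i)$, $i=1,\dots,n$, be pairs of body and reference vectors with weights $w_i>0$. Put $W:=\sum_iw_i$ and $p_i:=w_i/W$. The Wahba estimate maximizes $\langle B,C\rangle$ over $C\in SO(3)$, where

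$$B:=\sum_{i=1}^np_ib_ir_i^T. \tag{1}$$

Both $W$ and $WB$ are updated by addition. Let $C_q$ be the rotation with unit quaternion $q$. Since $q_4^2=(1+\operatorname{tr}C_q)/4$, the regularization term $\eta q_4^2$ of [1] can be included by adding $\eta I_3/(4W)$ to $B$.

For $A\in\mathbb R^{3\times3}$, the Davenport matrix $K(A)$ is the symmetric $4\times4$ matrix with $q^TK(A)q=\langle A,C_q\rangle$. Its eigenvalues have magnitude at most $\sqrt3\|A\|$, and its unit eigenvectors give the stationary points of $\langle A,\cdot\rangle$ on $SO(3)$. We also use

$$\|C_q-C_{q'}\|^2=8\bigl(1-(q^Tq')^2\bigr). \tag{2}$$

## III. Robust Problem Description

### A. The Two Robust Problems

Let $\gamma_{bi},\gamma_{ri}\ge0$ bound the infinity-norm errors in $b_i,r_i$. For $s,t\in\{\pm1\}^3$ and $\epsilon\in\{0,1\}$, define the affine *pieces*

$$\phi_i^{s,t}(C):=\gamma_{bi}s^T(b_i-Cr_i)+\gamma_{ri}t^T(r_i-C^Tb_i)-\epsilon\gamma_{bi}\gamma_{ri}s^TCt, \tag{3}$$

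and put $\phi_i:=\max_{s,t}\phi_i^{s,t}$. The *batch estimate* is

$$\hat C:=\arg\min_{C\in SO(3)}J(C),\qquad J(C):=-\langle B,C\rangle+\sum_ip_i\phi_i(C). \tag{4}$$

The worst perturbation occurs at vertices of the two boxes. Expanding $\frac12\|b_i+\gamma_{bi}s-C(r_i+\gamma_{ri}t)\|^2$ therefore shows that $\epsilon=1$ gives the *min-max problem* [1, (8)]. The choice $\epsilon=0$ gives the *approximate problem* [1, (21)].

**Assumption 1.** We have $\|b_i\|,\|r_i\|\le2$ and $\gamma_{bi},\gamma_{ri}\le\gamma$, where $0<\gamma\le1$. The two largest eigenvalues of $K(B)$ differ by at least $\kappa\ge70\gamma$.

The gap is needed only at the time when an estimate is requested.

For $C\in SO(3)$, let $(s,t)$ be the lexicographically largest maximizer of (3). The gradient of that piece is $-G_i(C)$, where

$$G_i(C):=\gamma_{bi}sr_i^T+\gamma_{ri}b_it^T+\epsilon\gamma_{bi}\gamma_{ri}st^T,\qquad\|G_i(C)\|\le10\gamma. \tag{5}$$

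The same bound holds for every piece, so $\phi_i$ is $10\gamma$-Lipschitz.

### B. Sensitivity to the Weights

**Lemma 1.** Under Assumption 1, $\hat C$ is the unique minimizer of $J$ over the convex hull of $SO(3)$. Moreover, there are rotations $C_j$ and convex coefficients $\theta_j$, depending only on the data, with the following property. Replace $p$ in (4) by any probability vector $\tilde p$, keeping $B$ fixed. The new minimizer $\tilde C$ satisfies

$$\|\tilde C-\hat C\|\le\frac{16}{\kappa}\sum_j\theta_j\Bigl\|\sum_i(\tilde p_i-p_i)G_i(C_j)\Bigr\|. \tag{6}$$

*Proof:* Let $\hat C$ be any minimizer on $SO(3)$. Each rotation selects one piece of every $\phi_i$, and hence an affine minorant of $J$. On $SO(3)$, $J$ is the maximum of these finitely many minorants. Some convex combination of those active at $\hat C$ is stationary there, since otherwise one tangent direction would decrease all of them. Let the coefficients be $\theta_j$, and let the minorants be selected by $C_j$. Put

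$$\hat G_i:=\sum_j\theta_jG_i(C_j),\qquad A:=B+\sum_ip_i\hat G_i.$$

Then the quaternion $\hat q$ of $\hat C$ is an eigenvector of $K(A)$. As all $p_i>0$, each piece involved is active at $\hat C$. Thus, for every matrix $X$,

$$\phi_i(X)\ge\phi_i(\hat C)+\langle\hat G_i,\hat C-X\rangle. \tag{7}$$

Let $\lambda_1$ be the largest eigenvalue of $K(B)$. The diameter of $SO(3)$ is $\sqrt8$, so comparison with the Wahba estimate gives $\langle B,\hat C\rangle\ge\lambda_1-10\sqrt8\,\gamma$. Also, $K(A)-K(B)$ has spectral norm at most $10\sqrt3\,\gamma$. The eigenvalue of $K(A)$ at $\hat q$ therefore exceeds $\lambda_1-46\gamma$, while its second largest eigenvalue is at most $\lambda_1-52\gamma$. Hence $\hat q$ is the leading eigenvector, and the gap of $K(A)$ is at least $\kappa-20\sqrt3\,\gamma\ge\kappa/2$. By (2) and (7),

$$J(C)-J(\hat C)\ge\langle A,\hat C-C\rangle\ge\frac\kappa{16}\|C-\hat C\|^2. \tag{8}$$

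Both inequalities extend to the convex hull, the second by convexity of the squared norm.

Applying (7) with the weights $\tilde p$ gives

$$0\ge\langle A,\hat C-\tilde C\rangle+\Bigl\langle\sum_i(\tilde p_i-p_i)\hat G_i,\hat C-\tilde C\Bigr\rangle.$$

Now (6) follows from (8) and the Cauchy–Schwarz inequality. ■

**Remark 1.** The convex hull of $SO(3)$ is described by one $4\times4$ linear matrix inequality [17]. Under Assumption 1, both problems and their reweighted versions are therefore solved exactly by a semidefinite program. For $\epsilon=0$ this is the case $h=1$ of [1, Theorem 3].

## IV. A Recursive Algorithm for the Robust Problems

Throughout this section, $N\ge300$ and $d:=2+\epsilon$.

### A. Approximation of the Worst-Case Perturbations

We use two known facts.

1. In a fixed number $d$ of variables, $m$ polynomials of bounded degree have $O(m^d)$ sign patterns [18].
2. Suppose a family of subsets of an $L$-element set has $O(m^d)$ different intersections with any $m$ elements, where $d>1$ is fixed. For $1\le\delta\le L$, any subfamily whose pairwise symmetric differences exceed $\delta$ has $O((L/\delta)^d)$ members. This is Haussler's packing lemma [8, Lemma 5.14].

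**Lemma 2.** For any $m\le N$ pairs obeying the size bounds in Assumption 1, there is a subspace $U\subseteq\mathbb R^m$ of dimension at most $N/4$ with the following properties. It contains the vector of ones. For every $C\in SO(3)$, each of the nine vectors $g=(G_i(C)_{jl})_{i=1}^m$ satisfies

$$\operatorname{dist}(g,U)^2\lesssim\gamma^2N^{1-1/d}. \tag{9}$$

*Proof:* Let $\epsilon=1$. Associate with each rotation the set of comparisons $\phi_i^{s,t}\ge\phi_i^{s',t'}$ that hold there. There are at most $64^2N$ comparisons. In stereographic coordinates for the quaternion, they are polynomial inequalities of bounded degree in three variables. Both facts therefore apply with $d=3$.

Take $\delta$ to be a large constant times $N^{1-1/d}$. A maximal $\delta$-separated subfamily then has at most $N/300$ members. Choose one representative rotation for each. Let $U$ be spanned by the vector of ones and the nine vectors $g$ of every representative. For any $C$, some representative gives the same $G_i$ for all but $\delta$ indices. Together with (5), this proves (9).

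Let $\epsilon=0$. Now $G_i(C)$ is the sum of the six terms

$$\gamma_{bi}\operatorname{sgn}(b_{il}-e_l^TCr_i)\,e_lr_i^T,\qquad\gamma_{ri}\operatorname{sgn}(r_{il}-b_i^TCe_l)\,b_ie_l^T,\qquad l=1,2,3,$$

where $\operatorname{sgn}0:=1$. Each term depends on a single row or column of $C$, that is, on a point of the two-dimensional sphere. Apply the preceding argument to each term separately with $d=2$, and add the six subspaces. The dimension is at most $1+54N/300\le N/4$, and the triangle inequality gives (9). ■

### B. Update of the Stored Measurements

The algorithm stores $W$, $WB$ and a buffer of pairs with their uncertainty bounds. The buffer carries weights $u_i>0$ that sum to $W$. A new pair is added to $W$ and $WB$, and enters the buffer with $u_i=w_i$. While the buffer contains $N$ pairs, the following steps are repeated.

*Step 1:* Put $\tau:=2W/N$, and call a pair *free* if $u_i<\tau$. At least $N/2$ pairs are free. Construct $U$ from Lemma 2 for the free pairs, and choose an orthonormal basis $\{v_j\}$ of $U^\perp$. Note that $\dim U^\perp\ge N/4$.

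*Step 2:* For each $j$, find the largest $\mu_j^\pm>0$ such that adding $\pm\mu_j^\pm v_j$ keeps all free weights in $[0,\tau]$.

*Step 3:* Choose $j$ with probability proportional to $1/(\mu_j^+\mu_j^-)$. Add $\pm\mu_j^\pm v_j$ to the free weights with probability $\mu_j^\mp/(\mu_j^++\mu_j^-)$. Delete pairs of weight zero.

Each round preserves the total weight and takes some free weight to $0$ or $\tau$. A pair is therefore deleted within $N/2+1$ rounds. The output $\tilde C$ is the minimizer of (4) with the exact $B$ and the weights $\tilde p_i=u_i/W$, where deleted pairs have weight zero.

Memory here means the state kept between measurements. The subspace $U$ can be found by enumerating sign patterns and selecting representatives greedily, so an update takes a number of arithmetic operations polynomial in $N$.

### C. Accuracy of the Recursion

**Theorem 1.** Fix a stream of any length that satisfies Assumption 1. The output of the algorithm obeys

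$$\bigl(\mathbb E\|\tilde C-\hat C\|^2\bigr)^{1/2}\lesssim\frac\gamma\kappa\times\begin{cases}N^{-3/4}&\text{for the approximate problem,}\\ N^{-2/3}&\text{for the min-max problem.}\end{cases}$$

*Proof:* Regard $u$ as a vector in $\mathbb R^n$, with $u_i=w_i$ for pairs that have not yet arrived. It starts at $w$ and changes only in Step 3. Given the past and the choice of $j$, its increment $\Delta$ has mean zero and second moment $\mu_j^+\mu_j^-v_jv_j^T$. Hence $u$ is a martingale. By the choice of probabilities, the conditional covariance of $\Delta$ is a multiple of the projector onto $U^\perp$.

Fix a rotation $C$ and an entry $(j,l)$, and put $g:=(G_i(C)_{jl})_{i=1}^n$. Let $g_{\rm f}$ be its restriction to the free pairs. Conditionally on the past, Lemma 2 gives

$$\mathbb E(g^T\Delta)^2=\frac{\operatorname{dist}(g_{\rm f},U)^2}{\dim U^\perp}\,\mathbb E\|\Delta\|^2\lesssim\gamma^2N^{-1/d}\,\mathbb E\|\Delta\|^2. \tag{10}$$

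The threshold $\tau$ never decreases. Each final weight therefore equals its initial value or is at most $2W/N$, where $W$ is the final total. Since martingale increments are orthogonal,

$$\sum_{\rm rounds}\mathbb E\|\Delta\|^2=\mathbb E\|u\|^2-\|w\|^2\le\frac{2W^2}{N}. \tag{11}$$

Summing (10) and dividing by $W^2$ gives

$$\mathbb E\bigl(g^T(\tilde p-p)\bigr)^2\lesssim\gamma^2N^{-1-1/d}.$$

The rotations $C_j$ in (6) do not depend on the random choices. Applying this bound to their nine entries proves the theorem. ■

**Remark 2.** For unit weights and fixed $\gamma,\kappa$, a state of $O(N\log n)$ bits suffices when $n\ge N$. By (8), rounding the input vectors to $O(\log n)$ bits moves the estimate by $O(1/n)$. After each round, move the weights to neighbouring multiples of $1/(Nn^5)$ while preserving their sum. Both $0$ and $\tau$ are such multiples. There are at most $nN$ rounds, so the roundings total at most $n^{-3}$ in the 1-norm. They change $g^Tu$ by $O(\gamma n^{-3})$ and (11) by $O(n^{-2})$, which does not affect the bound.

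## V. Lower Bounds on the Memory

A recursive estimator computes its new state from the old state, the new measurement and the time index. Its output is a function of the final state. We place no limit on its computation.

Throughout this section, $\gamma_{bi}=\gamma_{ri}=\gamma\le\gamma_0$ for a small absolute constant $\gamma_0$, and $\eta=0$. The *loss* of a pair is $\frac12\|b_i-Cr_i\|^2+\phi_i(C)$. On $SO(3)$, $J$ is the weighted mean loss up to a constant. Our streams have two blocks. The first writes information into the gradient of the cost, and the second moves the minimizer to a point where that gradient can be read.

### A. Test Measurements

Fix $\zeta\in[\gamma,1/2]$, and let

$$C_0:=\begin{bmatrix}1&0&0\\0&4/5&-3/5\\0&3/5&4/5\end{bmatrix}.$$

We define a *probe* $(b,r)$ with parameters $\alpha$, $\beta\in[0,1/2]$ and a small offset $\xi$. We also define a vector $a$, coordinates $x$ for rotations near $C_0$, and a function $\chi$.

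For $\epsilon=0$, take $\alpha=\gamma/2$ and

$$\begin{aligned}r&=(1,\beta,0),&b&=C_0r+(\alpha,\gamma/2,\gamma\xi),\\ a&=(1,\beta,0),&\gamma x&=(C_{31},\,C_{32}-\tfrac35,\,C_{13}),\qquad\chi=1.\end{aligned} \tag{12}$$

For $\epsilon=1$, take $\alpha\in[\zeta/2,\zeta]$ and

$$\begin{aligned}r&=C_0^T(1-\alpha,\,-1.3\gamma,\,\beta-0.1\gamma),\qquad b=(1,-\gamma,\beta+\gamma\xi),\\ a&=(-1-\gamma,\,1-\alpha-\gamma,\,0.6\beta-2.1\gamma),\\ \gamma x&=\frac{(C_{13},C_{31},C_{32})}{1+C_{33}}-(0,0,\tfrac13),\qquad\chi=1+C_{33}.\end{aligned} \tag{13}$$

In each case, two of the coordinates parameterize the third row of $C$. The remaining freedom rotates $(C_{13},C_{23})$, which equals $(0,-3/5)$ at $C_0$. Hence $C=C(x)=\Theta(\gamma x)$ for a fixed smooth chart $\Theta$. Note that $\chi\asymp1$ does not depend on $x_1$. Also, $\|a\|\le2$, and $a_1$ is the same for all probes, with $|a_1|\ge1$.

The *companion* of a probe is the pair $(C_0r+(-\alpha,\gamma/2,-\gamma/4),\,r)$. The six *steering pairs* for a point $y$ are

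$$\bigl(C(y)e_j\pm\gamma(\tfrac12,\tfrac12,-\tfrac14),\ e_j\bigr),\qquad j=1,2,3.$$

**Lemma 3.** There is an absolute constant $\rho>0$ such that the following holds for $\|x\|,\|y\|\le\rho$ and $|\xi|\le2\rho$.

1. Up to a term independent of $x$, the mean loss of a probe and its companion at $C(x)$ is
$$\gamma^2\bigl[h_0(x)+\xi h_1(x)+\tfrac12\chi(x)|\xi-a^Tx|\bigr].$$
The functions $h_0,h_1$ do not depend on $\xi$, and their first and second derivatives are $O(1)$.
2. Up to a term independent of $C$, the mean loss of the steering pairs is at least $\frac16\|C-C(y)\|^2-\gamma^2\langle H,C\rangle$ on $SO(3)$, with equality at $C=C(x)$. Here $H$ is a fixed matrix.

*Proof:* See the Appendix. ■

Decreasing $\rho$ if necessary, all these pairs have vectors of norm at most $2$ and satisfy

$$\|b-C_0r\|_\infty\le\gamma\quad(\epsilon=0),\qquad\|b-C_0r\|_\infty\le\zeta\quad(\epsilon=1). \tag{14}$$

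### B. The First Block

For an odd integer $k\ge3$, choose $D$ values of $(\alpha,\beta)$ on a grid, so that their vectors $a^{(j)}$ are at least $1/k$ apart. We can take $D\asymp k$ for $\epsilon=0$ and $D\asymp k(1+\zeta k)$ for $\epsilon=1$. Put $M:=D(k-1)/2$, and choose the smallest $k$ with $M\ge8(N+1)$. Then

$$M\asymp N,\qquad k\lesssim N^{1/2}\quad(\epsilon=0),\qquad k\lesssim(N/\zeta)^{1/3}\quad(\epsilon=1). \tag{15}$$

Let $F(z):=\sin^2(kz/2)/(k^2\sin^2(z/2))$ be the normalized Fejér kernel. It has degree $k-1$, equals one at zero, and vanishes at $2\pi m/k$ for $0<m<k$. Its $k$ translates by multiples of $2\pi/k$ sum to one. For $\sigma=(\sigma_{jm})\in\mathbb R^M$, define

$$T_j(z):=\sum_{m=1}^{(k-1)/2}\sigma_{jm}\bigl[F(z-\tfrac{2\pi m}k)+F(z+\tfrac{2\pi m}k)\bigr],\qquad\psi_j(z):=T_j(z)\cos2kz.$$

The function $\psi_j$ is even and bounded by $\|\sigma_j\|_\infty$. Its frequencies $\ell$ satisfy $k<|\ell|<3k$.

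Choose numbers $\omega_j\ge\|\sigma_j\|_\infty$ with average one; we consider only $\sigma$ for which this is possible. Let $\nu$ be a large constant integer multiple of $\pi/(2\rho)$. For now, the first block is a distribution of probes with their companions. It gives the $j$th parameter value and the offset $\xi\in[-2\rho,2\rho]$ the probability density

$$\frac{\omega_j+\psi_j(\nu\xi)}{4\rho D}. \tag{16}$$

Write its mean loss at $C(x)$ as $\gamma^2f_\sigma(x)$. The suprema of the $D$ densities have sum $O(1)$. By Lemma 3, $f_\sigma$ is therefore smooth on $\|x\|\le\rho$, with first and second derivatives $O(1)$. Whenever we compare two vectors $\sigma,\sigma'$, we use the same $\omega$.

**Lemma 4.** The function $\partial_1(f_\sigma-f_{\sigma'})$ is linear in $\sigma-\sigma'$ and independent of $\omega$. Moreover,

$$\int_{\|x\|\le\rho/4}|\partial_1(f_\sigma-f_{\sigma'})|^2\,dx\gtrsim\frac{\|\sigma-\sigma'\|^2}{kM^2}. \tag{17}$$

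*Proof:* The first claim follows from (16), so we may take $\sigma'=0$. Both $\psi_j(\nu\xi)$ and $\xi\psi_j(\nu\xi)$ integrate to zero, so $h_0$ and $h_1$ do not contribute. For $|z|\le2\rho$, the function $z\mapsto\int|\xi-z|\psi_j(\nu\xi)\,d\xi$ is even and has second derivative $2\psi_j(\nu z)$. In terms of Fourier coefficients,

$$\partial_1(f_\sigma-f_0)(x)=\frac{\chi(x)a_1}{4\rho\nu D}\sum_{j,\ell}\frac{\hat\psi_{j\ell}}{\mathrm i\ell}\exp\bigl(\mathrm i\nu\ell\,x^Ta^{(j)}\bigr). \tag{18}$$

The vectors $\ell a^{(j)}$ are at least one apart. For different $\ell$ this follows from their first coordinates, and for equal $\ell$ from $|\ell|>k$.

Integrate the square of the sum in (18) against a fixed smooth bump function supported in $\|x\|\le\rho/4$. The Fourier transform of the bump decays faster than the inverse fourth power. The off-diagonal row sums of the resulting Gram matrix are therefore $O(\nu^{-4})$, and for large $\nu$ they are at most half its diagonal. The integral in (17) is thus $\gtrsim(Dk)^{-2}\sum_{j,\ell}|\hat\psi_{j\ell}|^2$.

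The mean square of $\psi_j$ is half that of $T_j$. The latter equals the average of $T_j^2$ over $2k$ equally spaced points starting at zero, and $T_j(\pm2\pi m/k)=\sigma_{jm}$. Hence $\sum_\ell|\hat\psi_{j\ell}|^2\ge\|\sigma_j\|^2/(2k)$. Since $Dk\asymp M$, we obtain (17). ■

### C. The Second Block

Give the first block a small constant fraction $\lambda$ of the total weight, with $1/\lambda\equiv1\pmod 6$. Divide the rest equally among the steering pairs for $y$, where $\|y\|\le\rho/2$. Then $B=(1-\lambda)C(y)/3+O(\lambda)$. The gap of $K(C(y)/3)$ is $4/3$, so Assumption 1 holds with $\kappa=1$.

**Lemma 5.** For small enough $\lambda$ and $\gamma_0$, the batch estimate has the form $\hat C_\sigma(y)=C(x_\sigma(y))$, and the following holds.

1. The map $x_\sigma$ is continuously differentiable, with $|\det Dx_\sigma|\le2$. Its image contains the ball $\|x\|\le\rho/4$.
2. $\|\hat C_\sigma(y)-\hat C_{\sigma'}(y)\|\gtrsim\gamma\,|\partial_1(f_\sigma-f_{\sigma'})(x_\sigma(y))|$.
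3. Moving the offsets within $[-2\rho,2\rho]$ by an average distance $O(1/m)$ moves the batch estimate by $O(\gamma m^{-1/2})$.

*Proof:* Put $R:=C(y)$. The body vectors of a probe and its companion have mean $Rr+O(\gamma)$. By convexity of the squared residual and (5), the mean loss of the first block at $C$ is at least its value at $R$ minus $O(\gamma)\|C-R\|$. Lemma 3 then shows that every global minimizer satisfies $\|C-R\|\lesssim(\lambda+\gamma)\gamma$. It therefore lies in the chart, with $\|x-y\|\le\rho/4$. This holds for any distribution of the offsets.

In the chart, the cost divided by $\gamma^2$ is, up to a constant,

$$\Phi_\sigma(x,y)=\lambda f_\sigma(x)+(1-\lambda)\left[\frac{\|\Theta(\gamma x)-\Theta(\gamma y)\|^2}{6\gamma^2}-\langle H,\Theta(\gamma x)\rangle\right].$$

With $Q:=\frac13\Theta'(0)^T\Theta'(0)\succ0$, we have

$$\partial_x^2\Phi_\sigma=Q+O(\lambda+\gamma),\qquad\partial_y\partial_x\Phi_\sigma=-Q+O(\lambda+\gamma).$$

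Thus $\Phi_\sigma$ is strongly convex in $x$. By the implicit function theorem, the Jacobian matrix of $x_\sigma$ is $I_3+O(\lambda+\gamma)$. For $\|x\|\le\rho/4$, the map $y\mapsto x+y-x_\sigma(y)$ takes the ball of radius $\rho/2$ into itself. A fixed point satisfies $x_\sigma(y)=x$, which proves part 1.

The gradient of $\Phi_{\sigma'}(\cdot,y)$ vanishes at $x_{\sigma'}(y)$ and equals $\lambda\nabla(f_{\sigma'}-f_\sigma)$ at $x_\sigma(y)$. It is $O(1)$-Lipschitz, which proves part 2.

In part 3, Lemma 3 shows that $\Phi_\sigma$ changes uniformly by $O(1/m)$, up to a constant. Both minimizers lie in the chart, so strong convexity gives the claim. ■

### D. Estimators with a State of Size $N$

**Theorem 2.** Let $\gamma\le\gamma_0$, $\gamma\le\zeta\le1/2$ and $N\ge1$. Consider either

(a) a randomized recursive estimator with $N$ bits of state, or

(b) a deterministic recursive estimator whose state in $\mathbb R^N$ depends continuously on the measurements.

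There is a stream of $O(N^2)$ pairs with unit weights, satisfying (14) and Assumption 1 with $\kappa=1$, on which its output $\tilde C$ obeys

$$\bigl(\mathbb E\|\tilde C-\hat C\|^2\bigr)^{1/2}\gtrsim\begin{cases}\gamma N^{-3/4}&\text{for the approximate problem,}\\ \gamma\zeta^{1/6}N^{-2/3}&\text{for the min-max problem.}\end{cases}$$

*Proof:* Take all $\omega_j=1$ and $\sigma\in[-1,1]^M$. Let $y$ be uniform on its ball. Lemma 4, parts 1 and 2 of Lemma 5, and a change of variables give

$$\bigl(\mathbb E_y\|\hat C_\sigma(y)-\hat C_{\sigma'}(y)\|^2\bigr)^{1/2}\gtrsim\frac{\gamma}{\sqrt{kM}}\qquad\text{if }\|\sigma-\sigma'\|^2\ge M. \tag{19}$$

By (15), the right side is at least a constant times the claimed bound.

For each $j$, replace the distribution of $\xi$ by its $m$ quantiles at levels $(i-\frac12)/m$. Take $m$ to be a large constant times $kM$. By part 3 of Lemma 5, (19) remains valid. The first block now has $2Dm=O(N^2)$ pairs of unit weight, and the second block is obtained by repeating the steering pairs. Each density has only finitely many zeros, so the first block depends continuously on $\sigma$.

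If $\sigma$ and $\sigma'$ leave the same state after the first block, the outputs agree for every $y$. We find such a pair in each case.

(a) By the Gilbert–Varshamov bound, there are at least $e^{M/8}$ sign vectors with pairwise Hamming distances at least $M/4$. Suppose the mean square error is at most $\delta^2$ on every stream. Fix the random choices so that its average over these vectors and over $y$ is at most $\delta^2$. At least half of the vectors then have mean square error over $y$ at most $2\delta^2$. Since $e^{M/8}/2>2^N$, two of them leave the same state. For these two, the left side of (19) is at most $2\sqrt2\,\delta$.

(b) Evaluating polynomials of degree at most $N$ at $M$ distinct points gives an $(N+1)$-dimensional subspace of $\mathbb R^M$. Its nonzero vectors have at most $N$ zero entries. For a unit vector $v$ in this subspace, obtain $\sigma(v)$ by clipping the entries of $Lv$ to $[-1,1]$. By compactness, for large $L$ every $\sigma(v)$ has at least $M-N$ entries equal to $\pm1$. The map $\sigma(v)$ is odd and continuous. By the Borsuk–Ulam theorem, some $\sigma(v)$ and $-\sigma(v)$ leave the same state. Their squared distance is at least $M$, so (19) applies. ■

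**Remark 3.** With $\zeta=1/2$, both bounds have the orders of Theorem 1 in $\gamma$ and $N$. By Remark 2, for fixed $\gamma$ the memory of the algorithm is optimal on these streams up to a factor $O(\log N)$. With $\zeta=\gamma$, the attitude $C_0$ explains every measurement within the assumed error bounds. Neither exponent therefore improves on such data.

### E. Estimators Based on Weighted Sums

The direct extension of the classical recursion stores

$$S=\sum_iw_i\Psi(b_i,r_i)\in\mathbb R^N \tag{20}$$

for a fixed function $\Psi$. Higher moments, histograms and tables of cost values all have this form.

**Theorem 3.** Let $\gamma\le\gamma_0$, $\gamma\le\zeta\le1/2$ and $N\ge1$. Let $\Psi$ be arbitrary, and let $\tilde C$ be any function of $S$. There is a finite weighted stream, satisfying (14) and Assumption 1 with $\kappa=1$, on which

$$\|\tilde C-\hat C\|\gtrsim\begin{cases}\gamma N^{-1/2}&\text{for the approximate problem,}\\ \gamma(\zeta/N)^{1/3}&\text{for the min-max problem.}\end{cases}$$

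*Proof:* Divide $[-2\rho,2\rho]$ into $m$ equal intervals, where $m$ is a large constant times $k^2$. Move the mass (16) of each interval to its midpoint, and use these masses as weights. The contribution of the first block to $S$ is then linear in $(\omega,\sigma)$. Hence there is a subspace $V\subseteq\mathbb R^M$, independent of $\omega$, such that $\sigma\in V$ and $0$ give the same $S$. Its dimension is at least $M-N\ge M/2$.

By Lemma 4, we can write $\partial_1(f_\sigma-f_0)(x)=g_x^T\sigma$. Let $P$ be the projector onto $V$. Summing (17) over an orthonormal basis of $V$ gives

$$\int_{\|x\|\le\rho/4}\|Pg_x\|^2\,dx\gtrsim\frac1{kM}.$$

Choose $x$ in this ball with $\|Pg_x\|^2\gtrsim1/(kM)$, and put $\sigma:=\sqrt D\,Pg_x/\|Pg_x\|$. Then $\sum_j\|\sigma_j\|_\infty\le\sqrt D\|\sigma\|=D$, so suitable numbers $\omega_j$ exist. Also,

$$g_x^T\sigma\gtrsim\sqrt{\frac{D}{kM}}\asymp\frac1k.$$

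By Lemma 5, there is a $y$ with $x_\sigma(y)=x$. For this $y$, the batch estimates for $\sigma$ and $0$ differ by $\gtrsim\gamma/k$, also after discretization. The two streams have the same $S$, so the error is $\gtrsim\gamma/k$ on one of them. The result follows from (15). ■

## VI. Conclusion

Recursive solution of the two robust attitude problems of [1] was studied for bounded data with a sufficient eigenvalue gap. A buffer of $N$ reweighted measurements follows the batch estimate with root mean square error of order $N^{-3/4}$ for the approximate problem and $N^{-2/3}$ for the min-max problem. For small uncertainty, these exponents are optimal both for states made of bits and for continuous deterministic filters. Fixed weighted sums cannot attain them. The approximation of [1] thus lowers the memory needed for accuracy $\delta$ from order $(\gamma/\delta)^{3/2}$ to order $(\gamma/\delta)^{4/3}$, for a fixed gap and up to word length.

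Three questions remain. The first is whether the logarithmic word length can be removed. The second is the exact dependence on $\gamma$ for the min-max problem when all data obey the error bounds, where our two bounds differ by a factor $\gamma^{1/6}$. The third is a fast implementation, since we have neither optimized the constants nor tested the algorithm numerically.

## Appendix: Proof of Lemma 3

For a pair, put $z:=(b-C_0r)/\gamma$. At $C_0$, the piece $(s,t)$ has the value

$$\gamma^2\bigl[z^T(s-C_0t)-\epsilon s^TC_0t\bigr]. \tag{21}$$

Varying $x$, $y$ and $\xi$ as allowed changes each piece by $O(\rho\gamma^2)$. For small $\rho$, it is therefore enough to find the maximizers at $x=y=0$, $\xi=0$, with an absolute margin over all other pieces.

The expression (21) splits into a part for the first coordinate and a part for the other two. All our pairs have $|z_1|\ge1/2$. This forces $s_1=-t_1=\operatorname{sgn}z_1$, with margin at least $\gamma^2$. In the next two paragraphs, vectors and $C_0$ are restricted to the last two coordinates.

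For $\epsilon=0$, the maximizers are $s=\operatorname{sgn}z$ and $t=-\operatorname{sgn}(C_0^Tz)$, with a free choice at zero entries. A probe has $z=(0.5,0)$ and $C_0^Tz=(0.4,-0.3)$, so only $s_3$ is free. Companions and steering pairs have $z=\pm(0.5,-0.25)$ and $C_0^Tz=\pm(0.25,-0.5)$, so their maximizers are unique.

For $\epsilon=1$, put $u:=-t$. Maximizing the bracket over $s$ gives $\|z+C_0u\|_1+z^TC_0u$, with the following values.

| $z$ | $u=(1,1)$ | $u=(1,-1)$ | $u=(-1,-1)$ | $u=(-1,1)$ |
|---|---|---|---|---|
| $(0.3,\,0.1)$ | 2.2 | 2.2 | 1.2 | 1.0 |
| $(0.5,\,-0.25)$ | 1.6 | 3.1 | 2.2 | 0.2 |

In the three maximizing cases, $z+C_0u$ equals $(0.5,1.5)$, $(1.7,-0.1)$ and $(1.9,-0.45)$, which determines $s$. Companions and steering pairs again have unique maximizers. A probe has exactly two, namely $s=-t=(1,1,\pm1)$ in full coordinates.

For a probe, $\phi$ is therefore the mean of two pieces plus the absolute value of half their difference. For $\epsilon=0$, half the difference is $\gamma(b-Cr)_3=\gamma^2(\xi-a^Tx)$. For $\epsilon=1$, it is

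$$\gamma\bigl[(b_3-r_3)(1+C_{33})+(b_1+\gamma)C_{13}+(b_2+\gamma)C_{23}-(r_1-\gamma)C_{31}-(r_2-\gamma)C_{32}\bigr].$$

By (13), we have $b_2+\gamma=0$, $a=(-b_1-\gamma,\,r_1-\gamma,\,r_2-\gamma)$ and $b_3-r_3=a_3/3+\gamma\xi$. This expression thus equals $\gamma^2\chi(\xi-a^Tx)$.

The remaining terms for a probe and its companion are affine in $\xi$, up to terms independent of $x$. Their squared residuals average to $\frac12\|\bar b-C(x)r\|^2$ plus a constant, where $\bar b=C_0r+O(\gamma)$. Their remaining affine parts have gradients $O(\gamma)$ in $C$. Since $C(x)=\Theta(\gamma x)$, division by $\gamma^2$ leaves first and second derivatives $O(1)$. This proves part 1.

Two steering pairs with the same $j$ have opposite maximizers $\pm(s,t)$, independent of $j$. By (5), their matrices $G_i$ average to $\gamma^2H$, where $H:=\bigl((\frac12,\frac12,-\frac14)+\epsilon s\bigr)t^T$. The six squared residual terms average to $\frac16\|C-C(y)\|^2$ plus a constant. Each $\phi_i$ dominates its selected piece everywhere and equals it in the chart. This proves part 2.
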